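\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\setu}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{Reduced point sets without weights:\\
small star discrepancy and a linear-time matrix product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
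\maketitle

\begin{abstract}
\noindent Column reduced digital nets speed up the product $XA$ of an $N\times s$ matrix of
quasi-Monte Carlo (QMC) nodes with an $s\times\tau$ matrix. In high dimension, their error bounds
depend on rapidly decaying weights. We show that a fast product needs no weights. For all $N$ and
$s$ we construct random point sets with expected star discrepancy $O(\sqrt{s/N})$, the bound of
Heinrich, Novak, Wasilkowski and Wo\'zniakowski, for which $XA$ takes $O(\tau(N+s))$ operations.
We also determine the limit of the principle behind column reduction, which is to update only the
coordinates that change from one node to the next. For small $\eps$ and $s\ge\eps^{-4}$, the least
total number of coordinate changes in a point set with star discrepancy at most $\eps$ is of exact
order $s\eps^{-2}(\log s)^2$. The upper bound holds for all $s\ge2$ and gives a nearly linear-time
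product after any componentwise transformation of the nodes.
\end{abstract}

\section{Introduction}

\subsection{The problem setting}

Expectations under multivariate normal laws, and expectations of solutions of PDEs with random
coefficients, lead to integrals and quasi-Monte Carlo (QMC) rules of the form
\begin{equation}\label{eq:qmc}
 \int_{[0,1]^s} f(\bs\phi(\bs x)^\top A)\rd\bs x\approx
 \frac1N\sum_{k=0}^{N-1}f(\bs\phi(\bs x_k)^\top A).
\end{equation}
Here $A\in\R^{s\times\tau}$, and $\bs\phi(\bs x)=(\phi_1(x_1),\dots,\phi_s(x_s))^\top$ is, for
instance, the identity or the inverse normal distribution function. Let $X$ and $\bs\phi(X)$ be the
$N\times s$ matrices with rows $\bs x_k^\top$ and $\bs\phi(\bs x_k)^\top$. The arguments of $f$ are
the rows of $\bs\phi(X)A$. The standard product takes order $Ns\tau$ operations, and this often
dominates the cost.

There are two established ways to choose the nodes so that the product is cheaper. The first uses
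the fast Fourier transform. Dick, Kuo, Le Gia and Schwab \cite{DKLS} obtained the cost
$O(\tau(N\log N+s))$ for (polynomial) lattice rules and certain Korobov $p$-sets; see \cite{Sub} for
a refinement and \cite{DGM} for a Monte Carlo analogue. The second way, due to Dick, Ebert,
Herrmann, Kritzer and Longo \cite{DEHKL}, uses repeated coordinates. Anupindi and Kritzer
\cite{AK,AK25} developed it for digital nets with $b^m$ points by setting the last $w_j$ columns of
the $j$-th generating matrix to zero. The product then takes order $\tau\sum_jb^{m-w_j}$
operations. Their bound on the weighted star discrepancy contains the factors $b^{w_j}$, which
decaying weights have to compensate.

We ask whether a fast product forces a loss of uniformity when there are no such weights. The
benchmark is the theorem of Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW}: there are
$N$-point sets $\cP$ with star discrepancy
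\begin{equation}\label{eq:hnww}
 D^*(\cP)\le C\sqrt{s/N},
\end{equation}
so $O(s\eps^{-2})$ points suffice for discrepancy $\eps$. Neither exponent can be lowered, by
results of Hinrichs \cite{H} and Dick \cite{D26}. The points in \cite{HNWW} are independent. Their
number is linear in $s$, but the standard product costs order $\tau s^2\eps^{-2}$. Column reduction
cannot remove this quadratic dependence (Remark \ref{rem:column}). More structured point sets with
discrepancy polynomial in $s$ were studied in \cite{DP,S26}, with the aim of using less randomness.
To our knowledge, no point set with a fast product was known to satisfy \eqref{eq:hnww}.

We prove the following results, in which all implied constants are absolute.
\begin{itemize}
\item For all $N$ and $s$, the bound \eqref{eq:hnww} is attained by point sets for which $XA$ takes
$O(\tau(N+s))$ operations (Theorem \ref{thm:linear}). This is the size of the input and the output.
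\item With $O(\tau(s\log s+N\log^5(sN)))$ operations for $XA$, the bounds known for independent
points can be attained in all projections at once, and hence for all weights
(Theorem \ref{thm:proj}).
\item For $N\ge s\ge2$, the bound \eqref{eq:hnww} is attained by point sets in which consecutive
points differ in $O(\log^2s)$ coordinates on average (Theorem \ref{thm:upper}). Then $\bs\phi(X)A$
takes $O(\tau N\log^2s)$ operations for every $\bs\phi$.
\item For small $\eps$ and $s\ge\eps^{-4}$, every point set with discrepancy at most $\eps$ has at
least a constant times $s\eps^{-2}\log^2s$ coordinate changes (Theorem \ref{thm:lower}). In this
range the previous result is therefore sharp, including the power of the logarithm.
\end{itemize}
The constructions are probabilistic, like that of \cite{HNWW}. They are intended for large $s$. For
small $s$ or rapidly decaying weights, digital nets converge faster than $N^{-1/2}$.

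\subsection{Star discrepancy and random point sets}

We write $[s]=\{1,\dots,s\}$, read inequalities between vectors componentwise, and use $\lesssim$
for an inequality up to an absolute constant. A point set is a finite sequence in $[0,1)^s$, with
repetitions allowed. Costs are counted in real arithmetic operations.

\begin{definition}
The \emph{star discrepancy} of a probability measure $\mu$ on $[0,1)^s$ is
\[
 D^*(\mu)=\sup_{\bs y\in(0,1]^s}\bigl|\mu([\bs0,\bs y))-y_1\cdots y_s\bigr|.
\]
That of a point set $\cP$ is the discrepancy of its empirical measure. For weights
$\gamma_\setu\ge0$ we put
$D^*_{\bs\gamma}(\cP)=\max_{\emptyset\ne\setu\subseteq[s]}\gamma_\setu D^*(\cP_\setu)$, where
$\cP_\setu$ is the projection onto the coordinates in $\setu$.
\end{definition}

We use four standard facts. See \cite[Sections 2.2, 2.3, 2.6]{VW} for the first and \cite{BLM} for
the others.
\begin{itemize}
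\item[(F1)] Orthants in $\R^K$ have Vapnik--Chervonenkis dimension $K$. Hence there is an absolute
constant $C_0$ such that, for $\bs z_1,\dots,\bs z_H\in[-\infty,\infty]^K$ and independent uniform
signs $\sigma_v$,
\[
 \E\sup_{\bs y\in\R^K}\Bigl|\sum_{v=1}^H\sigma_v\one[\bs z_v<\bs y]\Bigr|\le C_0\sqrt{KH}.
\]
By symmetrization, independent random vectors satisfy
$\E\sup_{\bs y}|\sum_v(\one[\bs z_v<\bs y]-\PP(\bs z_v<\bs y))|\le2C_0\sqrt{KH}$.
The same holds with $>$ in place of $<$.
\item[(F2)] If a function $G$ of independent variables changes by at most $c_v$ when the $v$-th
variable is changed, then $\E e^{\theta(G-\E G)}\le\exp(\theta^2\sum_vc_v^2/8)$ for $\theta\in\R$.
\item[(F3)] Consider $K$ averages, each of $n$ independent $[0,1]$-valued variables of variance at
most $\sigma^2$. By Bernstein's inequality, the expected maximum of their absolute deviations from
their means is $\lesssim\sqrt{\sigma^2\log(2K)/n}+\log(2K)/n$.
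\item[(F4)] (Harris' inequality.) Two bounded nondecreasing functions of independent real variables
have nonnegative covariance.
\end{itemize}

\section{The star discrepancy of digit reduced point sets}

\subsection{Digit reduction}

Our first construction repeats digit vectors instead of coordinates. We write each point with a
bounded number of digits in a large base, and draw each digit vector from a short table. The tables
in turn have many repeated entries, which are produced by hashing the coordinates. Replacing
independent components one at a time and hashing coordinates are familiar tools for pseudorandom
generators for rectangles; see \cite{ASWZ,EGLNV}.

Let $s\ge2^{12}$, and put $b=\lfloor s^{1/12}\rfloor$ and $n=\lceil N/s\rceil$. Since
$(b+1)^3\le b^5$ for $b\ge2$, we have $b^{12}\le s\le b^{20}$.

\begin{definition}\label{def:digit}
For $r\in[n]$ let $h_r:[s]\to[b^9]$ be a uniformly random map. For $l\in[b^3]$ let
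$T_{r,l}:[b^9]\to\{0,\dots,b-1\}$ be uniformly random among the maps that take every value equally
often. All these maps are independent. The $nb^3$ vectors
\[
 \bs d_{r,l}=\bigl(T_{r,l}(h_r(j))\bigr)_{j\in[s]}
\]
form a \emph{digit table}. Take independent digit tables $(\bs d^{(i)}_{r,l})$, $i\in[30]$, and
independent uniform points $\bs u_1,\dots,\bs u_n\in[0,1)^s$. The \emph{digit reduced point set}
consists of
\[
 \bs x_k=\sum_{i=1}^{30}b^{-i}\bs d^{(i)}_{\pi_i(k)}+b^{-30}\bs u_{\pi_0(k)},\qquad0\le k<N,
\]
where all indices $\pi_i(k)\in[n]\times[b^3]$ and $\pi_0(k)\in[n]$ are chosen independently and
uniformly. For $s<2^{12}$ we take $N$ independent uniform points instead.
\end{definition}

\begin{theorem}\label{thm:linear}
Let $N,s\ge1$. Every point of the digit reduced point set $\cP$ is uniformly distributed on
$[0,1)^s$, and
\[
 \E D^*(\cP)\lesssim\sqrt{s/N}.
\]
For every realization and every $A\in\R^{s\times\tau}$, the product $XA$ can be computed exactly
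with $O(\tau(N+s))$ operations.
\end{theorem}

We need two lemmas. A \emph{box} in $\{0,\dots,b-1\}^s$ is a set $Q=\{\bs d:\bs d<\bs c\}$ with
$\bs c\in[b]^s$, and its volume is $v(Q)=\prod_j(c_j/b)$. For a probability measure $\nu$ on
$\{0,\dots,b-1\}^s$, let $\err(Q)=|\nu(Q)-v(Q)|$ and $\delta(\nu)=\max_Q\err(Q)$. Note that
\begin{equation}\label{eq:mono}
 Q\subseteq Q'\quad\Longrightarrow\quad\err(Q)\le\max\{\nu(Q'),v(Q')\}\le v(Q')+\err(Q').
\end{equation}

\begin{lemma}\label{lem:digits}
Let $b\ge2$ and $g\ge1$ be any integers. Let $\bs d_1,\dots,\bs d_g\in\{0,\dots,b-1\}^s$ and
$\bs u\in[0,1)^s$ be independent, with laws $\nu_1,\dots,\nu_g$ and $\nu_0$. The law $\mu$ of
$\bs x=\sum_{i=1}^gb^{-i}\bs d_i+b^{-g}\bs u$ satisfies
\[
 D^*(\mu)\le\sum_{i=1}^g\delta(\nu_i)+sb^{-g}D^*(\nu_0).
\]
\end{lemma}

\begin{proof}
Fix $\bs y$. If all variables except $\bs d_i$ are fixed, the condition $\bs x<\bs y$ is impossible
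or says that $\bs d_i$ lies in a box. Replacing $\bs d_i$ by an independent uniform digit vector
therefore changes $\PP(\bs x<\bs y)$ by at most $\delta(\nu_i)$. After $g$ replacements,
$\bs z=\sum_ib^{-i}\bs d_i$ is uniform on the grid of mesh $b^{-g}$.

Given $\bs z$, the condition reads $\bs u<b^g(\bs y-\bs z)$. Its truth does not depend on $\bs u$
unless $0<b^g(y_j-z_j)<1$ for some $j$, which has probability at most $sb^{-g}$. So replacing
$\bs u$ by a uniform point changes the probability by at most $sb^{-g}D^*(\nu_0)$. After this,
$\bs x$ is uniform.
\end{proof}

\begin{lemma}\label{lem:table}
The empirical measure $\nu$ of a digit table satisfies $\E\delta(\nu)\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
For a box $Q$, put $p_j=1-c_j/b$ and $J=\{j:p_j>0\}$. Then $v(Q)\le e^{-\sum_jp_j}\le e^{-|J|/b}$.
Call $Q$ \emph{sparse} if $|J|\le b^2$. There are at most $(sb)^{b^2}\le e^{21b^3}$ sparse boxes.

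Let $Y_r$ be the proportion of indices $l$ with $\bs d_{r,l}\in Q$. Given $T_{r,l}$, the vector
$\bs d_{r,l}$ is uniform. Hence $Y_1,\dots,Y_n$ are independent with mean $v(Q)$, and their average
is $\nu(Q)$. Put $F_r=\E[Y_r\mid h_r]$.

Let $Q$ be sparse. For $I\subseteq J$, let $F(I)$ be the probability that $T_{r,l}(h(j))<c_j$ for
all $j\in I$, where $h$ is a fixed map that is injective on $I$. By symmetry, $F(I)$ does not depend
on $h$. The map $h_r$ fails to be injective on $J$ with probability at most $b^{-5}$, and otherwise
$F_r=F(J)$. Consequently
\begin{equation}\label{eq:var}
 |F(J)-v(Q)|\le b^{-5},\qquad\Var Y_r\le b^{-3}+\Var F_r\le2b^{-3}.
\end{equation}

\paragraph{Case 1: sparse boxes, $n\ge b^6$.}
By (F3) and \eqref{eq:var}, the expected maximal error is $\lesssim n^{-1/2}+b^3/n\le2n^{-1/2}$.

\paragraph{Case 2: sparse boxes, $n<b^6$.}
Given the maps $h_r$, the $nb^3$ vectors of the table are independent. So (F3) gives
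\begin{equation}\label{eq:cond}
 \E\max_{Q\text{ sparse}}\Bigl|\nu(Q)-\frac1n\sum_rF_r\Bigr|\lesssim n^{-1/2}.
\end{equation}
We claim that, with probability at least $1-n^{-1/2}$,
\begin{equation}\label{eq:expand}
 \sum_{r=1}^n\bigl(|I|-|h_r(I)|\bigr)\le24|I|\qquad\text{for all }I\subseteq[s]\text{ with }|I|\le b^2.
\end{equation}
This is the usual counting argument for expanders. Fix $I$ of size $K\le b^2$, and reveal the $nK$
values $h_r(j)$ one at a time. Each repeats an earlier value of the same map with conditional
probability at most $K/b^9$. Since $nK\le b^8$, the probability that \eqref{eq:expand} fails is at
most
\[
 \sum_{K=1}^{b^2}s^K\binom{nK}{24K}\Bigl(\frac K{b^9}\Bigr)^{24K}
 \le\sum_{K\ge1}b^{20K}b^{-24K}\le b^{-3}\le n^{-1/2}.
\]

Assume \eqref{eq:expand}. Order $J$ by decreasing $p_j$, and let $J_r$ consist of the $j\in J$ whose
value under $h_r$ has not occurred earlier in this order. The $j$-th constraint fails with
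probability $p_j$ for any fixed $h$. So $F_r$ and $F(J)$ both lie between
$F(J_r)-\sum_{j\in J\setminus J_r}p_j$ and $F(J_r)$. With $I_\theta=\{j:p_j>\theta\}$, we get
\[
 \sum_r|F_r-F(J)|\le\sum_r\sum_{j\in J\setminus J_r}p_j
 =\int_0^1\sum_r\bigl(|I_\theta|-|h_r(I_\theta)|\bigr)\rd\theta\le24\sum_jp_j.
\]
Together with \eqref{eq:var} and \eqref{eq:cond}, this shows that the expected maximal error over
sparse boxes with $\sum_jp_j\le1+\log n$ is $\lesssim n^{-1/2}$. From any other sparse box we drop
constraints until $\log n\le\sum_jp_j\le1+\log n$. The resulting box has volume at most $1/n$, and
\eqref{eq:mono} applies.

\paragraph{Case 3: the remaining boxes.}
Each of these lies in a sparse box with $|J|=b^2$, whose volume is at most $e^{-b}$. If
$n\le e^{2b}$, we conclude by \eqref{eq:mono}. If $n>e^{2b}$, we apply (F3) to these at most $b^s$
boxes, using $\Var Y_r\le v(Q)\le e^{-b}$ and
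$\log(2b^s)\lesssim b^{21}\lesssim e^b\le\sqrt n$. The bound is again $\lesssim n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For $s<2^{12}$, use (F1) and the standard product. Let $s\ge2^{12}$. The digit vectors and the
remainder of $\bs x_k$ are independent and uniform, so $\bs x_k$ is uniform.

Given the tables and the $\bs u_r$, the points are independent samples from the measure $\mu$ of
Lemma \ref{lem:digits}. Here $g=30$, and $\nu_0$ is the empirical measure of the $\bs u_r$. We have
$sb^{-30}\le s^{-1/2}$, and $\E D^*(\nu_0)\lesssim\sqrt{s/n}$ by (F1). The two lemmas thus give
$\E D^*(\mu)\lesssim n^{-1/2}\le\sqrt{s/N}$. By (F1), sampling from $\mu$ adds at most
$2C_0\sqrt{s/N}$. The operation count is that of Algorithm \ref{alg} in Section \ref{sec:alg}.
\end{proof}

\subsection{Projections and arbitrary weights}

At the price of logarithmic factors in the cost, Lemma \ref{lem:digits} also controls all
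projections. The discrepancy bound below is of the type proved for independent points by Hinrichs,
Pillichshammer and Schmid \cite{HPS} and by Aistleitner \cite{A}. The new feature is the fast
product. We write $\overline\setu=\max\setu$.

\begin{theorem}\label{thm:proj}
For $N,s\ge2$ there is an $N$-point set $\cP\subset[0,1)^s$ such that $XA$ can be computed with
$O(\tau(s\log s+N\log^5(sN)))$ operations, and
\[
 D^*(\cP_\setu)\lesssim\sqrt{\frac{|\setu|\log(e\overline\setu/|\setu|)}N}
 \qquad\text{for all }\emptyset\ne\setu\subseteq[s].
\]
\end{theorem}

\begin{proof}
Let $g=\lceil\log_2(sN)\rceil$, let $p$ be a prime between $s+Ng^4$ and $2(s+Ng^4)$, and let $\chi$
be the Legendre symbol modulo $p$. For $r\in[p]$, let $\bs d_r\in\{0,1\}^s$ have $j$-th entry $1$
exactly when $\chi(r+j)=-1$. Let $\nu$ be the empirical measure of these vectors.

A box in base $2$ requires zeros on a set $J$. Its indicator at $\bs d_r$ equals
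$\prod_{j\in J}(1+\chi(r+j))/2$ for all but at most $|J|$ values of $r$. Weil's bound
\cite[Theorem 5.41]{LN} states that $|\sum_r\chi(\prod_{j\in I}(r+j))|\le(|I|-1)\sqrt p$ for
$\emptyset\ne I\subseteq[s]$. Expanding the product, we find that the box has error at most
$2|J|/\sqrt p$. Using \eqref{eq:mono} when $|J|>\lceil\log_2p\rceil$, we obtain
$\delta(\nu)\lesssim(\log p)/\sqrt p\lesssim1/(g\sqrt N)$. Lemma \ref{lem:digits} with $b=2$,
$\nu_1=\dots=\nu_g=\nu$ and $\bs u=\bs0$ now gives a measure with $D^*(\mu)\lesssim N^{-1/2}$.

Let $\cP$ consist of $N$ independent samples from $\mu$. Fix $\setu$ with $|\setu|=K$ and
$\overline\setu=j$. By (F1) and (F2),
\[
 D^*(\cP_\setu)\le D^*(\mu)+2C_0\sqrt{K/N}+\sqrt{2K\log(ej/K)/N}
\]
except with probability $(ej/K)^{-4K}$. There are at most $(ej/K)^K$ such sets, and
$(ej/K)^K\ge ej$ for $1\le K\le j$. So the total failure probability is at most
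$\sum_jj(ej)^{-3}<1/10$.

For a column $\bs a$ of $A$, the numbers $\bs d_r^\top\bs a$ form a cyclic correlation of length
$p$, which takes $O(p\log p)$ operations. Each entry of $X\bs a$ is a linear combination of $g$ of
them. Finally, $p\log p+gN\lesssim s\log s+Ng^5$.
\end{proof}

\begin{remark}
For product weights $\gamma_\setu=\prod_{j\in\setu}\gamma_j$ with $\gamma_j\le c/\sqrt{\log(ej)}$,
and $|\setu|=K$, we have
$\gamma_\setu\sqrt{K\log(e\overline\setu)}\le c\sqrt K\prod_{j<K}\bigl(c/\sqrt{\log(ej)}\bigr)$,
which is bounded in $K$. Thus logarithmic decay of the weights already gives
$D^*_{\bs\gamma}(\cP)\le C(c)N^{-1/2}$, independently of $s$.
\end{remark}

\section{The star discrepancy of level reduced point sets}

\subsection{Level reduction}

The fast products above use that a point is a linear function of its digits, so they do not carry
over to nonlinear $\bs\phi$. Column reduction does allow any $\bs\phi$, because it only uses
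repeated coordinates. The cost of such a method is measured by the following quantity.

\begin{definition}
The \emph{number of coordinate changes} of $\cP=(\bs x_0,\dots,\bs x_{N-1})$ is
\[
 \ch(\cP)=s+\#\{(k,j):1\le k<N,\ j\in[s],\ x_{k,j}\ne x_{k-1,j}\}.
\]
\end{definition}

\begin{remark}\label{rem:column}
Take a column reduced net with $b^m$ points and reduction indices $w_1\le\dots\le w_s\le m$. If its
points are listed in digit-reversed order, then $\ch(\cP)\le\sum_jb^{m-w_j}$, which is the sum that
governs the cost in \cite{AK}. Let $j_0=\lceil s/2\rceil$. The projection onto the coordinates
$j\ge j_0$ consists of $b^{m-w_{j_0}}$ points, each repeated equally often. Hinrichs \cite{H} proved
that discrepancy at most $\eps$ in dimension $d$ requires $\gtrsim d/\eps$ points, for $\eps$ below
an absolute constant. For such $\eps$, the bound $D^*(\cP)\le\eps$ therefore forces
$\sum_jb^{m-w_j}\ge j_0b^{m-w_{j_0}}\gtrsim s^2/\eps$.
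\end{remark}

To avoid this obstruction, we attach the reduction indices to ranges of values instead of
coordinates. A box of substantial volume can constrain many coordinates only if its sides are close
to $1$. So only the rare values close to $1$ have to be renewed frequently.

Let first $s=2^L\ge2$ and $N=2^m\ge s$. Put $\alpha_0=0$, $\alpha_i=2^{i-1}/s$ for $1\le i\le L+1$,
and $\alpha_{L+2}=\infty$. To \emph{level} $i\in\{0,\dots,L+1\}$ we assign
\[
 I_i=(\alpha_i,\alpha_{i+1}],\qquad w_i=i-\lceil\log_2(i+1)\rceil,\qquad N_i=2^{m-w_i}.
\]
Then $0=w_0\le\dots\le w_{L+1}\le m$, and
\begin{equation}\label{eq:Ni}
 (i+1)N\le2^iN_i\le2(i+1)N.
\end{equation}

\begin{definition}
Let $\xi_{i,v,j}$, for $0\le i\le L+1$, $0\le v<N_i$ and $j\in[s]$, be independent standard
exponential variables. Put $Z_{i,v,j}=\alpha_i+\xi_{i,v,j}$ if this number lies in $I_i$, and
$Z_{i,v,j}=\infty$ otherwise. The \emph{level reduced point set} is given by
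\[
 x_{k,j}=e^{-z_{k,j}},\qquad z_{k,j}=\min_{0\le i\le L+1}Z_{i,\lfloor k/2^{w_i}\rfloor,j}.
\]
For general $N\ge s\ge2$, let $L=\lceil\log_2s\rceil$, and write $N$ as a sum of distinct powers
$2^m\ge2^L$ and a remainder less than $2^L$. We concatenate the corresponding point sets, use copies
of one uniform point for the remainder, and keep the first $s$ coordinates.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $N\ge s\ge2$. Every point of the level reduced point set $\cP$ is uniformly distributed on
$[0,1)^s$, and
\[
 \E D^*(\cP)\lesssim\sqrt{s/N},\qquad\E\ch(\cP)\lesssim N\log^2s.
\]
\end{theorem}

\begin{proof}
Both $ND^*(\cP)$ and $\ch(\cP)$ are subadditive under concatenation, and the remainder contributes
at most $2s$ to each. Summing geometric series, we may therefore assume $s=2^L$ and $N=2^m$. Put
$\eps=\sqrt{s/N}\le1$.

For $\beta\ge0$ we have $\PP(Z_{i,v,j}>\beta)=\exp(-|I_i\cap(0,\beta]|)$. Thus
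$z_{k,1},\dots,z_{k,s}$ are independent standard exponential variables, and $\bs x_k$ is uniform.
A coordinate can change only at the beginning or the end of the block of indices $k$ that belongs
to a finite $Z_{i,v,j}$. Since $\PP(Z_{i,v,j}<\infty)\le2^i/s$, \eqref{eq:Ni} gives
\[
 \E\ch(\cP)\le s+2\sum_{i=0}^{L+1}2^iN_i\le s+2N(L+2)(L+3).
\]

Now let $\bs y\in(0,1]^s$ and $\beta_j=-\log y_j$. Define
\[
 V_{i,v}=\prod_j\one[Z_{i,v,j}>\beta_j],\qquad\ell_i=\sum_j|I_i\cap(0,\beta_j]|,\qquad
 U_{i,v}=\prod_{i'>i}V_{i',\lfloor v/2^{w_{i'}-w_i}\rfloor}.
\]
Then $\E V_{i,v}=e^{-\ell_i}$ and $\one[\bs x_k<\bs y]=\prod_iV_{i,\lfloor k/2^{w_i}\rfloor}$. The
volume of $[\bs0,\bs y)$ is $\prod_ie^{-\ell_i}$. By telescoping, the local discrepancy at $\bs y$
equals
\begin{equation}\label{eq:tele}
 \sum_{i=0}^{L+1}e^{-(\ell_0+\dots+\ell_{i-1})}\Delta_i(\bs\beta),\qquad
 \Delta_i(\bs\beta)=\frac1{N_i}\sum_{v=0}^{N_i-1}(V_{i,v}-e^{-\ell_i})U_{i,v}.
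\end{equation}
Given the levels $i\ge1$, the vectors $\bs z_k$ are independent. So (F1) yields
$\E\sup_{\bs\beta}|\Delta_0(\bs\beta)|\le2C_0\eps$.

Let $i\ge1$. All variables of level at least $i$ exceed $\alpha_i$. Hence $\Delta_i(\bs\beta)$
involves only the coordinates in $S_i(\bs\beta)=\{j:\beta_j>\alpha_i\}$. For $S\subseteq[s]$, let
$\Gamma_{i,S}$ be the supremum of $N_i|\Delta_i(\bs\beta)|$ over all $\bs\beta$ with
$S_i(\bs\beta)=S$. Given the levels above $i$, the sum $-N_i\Delta_i$ is the centered sum of the
independent terms $U_{i,v}(1-V_{i,v})$. Symmetrization \cite[Lemma 2.3.1]{VW} gives
\[
 \E e^{\eps\Gamma_{i,S}}\le\E e^{2\eps G},\qquad
 G=\sup_{S_i(\bs\beta)=S}\Bigl|\sum_v\sigma_v\,U_{i,v}(1-V_{i,v})\Bigr|.
\]
Only those $v$ contribute for which $Z_{i,v,j}<\infty$ for some $j\in S$. Their number $H$ is
binomial with mean at most $N_i\alpha_i|S|$. Both $U_{i,v}$ and $U_{i,v}V_{i,v}$ are indicators of
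orthants in dimension $|S|$. So (F1) and (F2), applied to the signs, give
\[
 \E_\sigma e^{2\eps G}\le\exp\bigl(4C_0\eps\sqrt{|S|H}+2\eps^2H\bigr)
 \le\exp\bigl(4C_0^2|S|+3\eps^2H\bigr).
\]
Since $e^{3\eps^2}-1\le20\eps^2$, averaging over $H$ shows that
$\E e^{\eps\Gamma_{i,S}}\le\exp((4C_0^2+20\eps^2N_i\alpha_i)|S|)$. Put
\[
 R_i=\max_{S\subseteq[s]}\Bigl(\eps\Gamma_{i,S}-(4C_0^2+20\eps^2N_i\alpha_i+i+1)|S|\Bigr).
\]
Taking $S=\emptyset$ shows that $R_i\ge0$. By Jensen's inequality,
$\E R_i\le\log\sum_Se^{-(i+1)|S|}\le se^{-i-1}$.

Write $\kappa_i=\alpha_i|S_i(\bs\beta)|$. By \eqref{eq:Ni} we have
$\eps^2N_i\ge(i+1)/(2\alpha_i)$. Hence, for all $\bs\beta$ simultaneously,
\[
 |\Delta_i(\bs\beta)|\le\eps\bigl(2\alpha_iR_i+(8C_0^2+22)\kappa_i\bigr).
\]
We insert this into \eqref{eq:tele}. The terms with $R_i$ do not depend on $\bs\beta$, and
$\sum_{i\ge1}2\alpha_i\E R_i\le\sum_{i\ge1}2^ie^{-i-1}\le2$. For the other terms, note that
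$\ell_{i-1}\ge|I_{i-1}|\,|S_i(\bs\beta)|\ge\kappa_i/2$. Therefore
\[
 \sum_{i=1}^{L+1}\kappa_ie^{-(\ell_0+\dots+\ell_{i-1})}
 \le\sum_{i=1}^{L+1}\kappa_ie^{-(\kappa_1+\dots+\kappa_i)/2}\le\int_0^\infty e^{-t/2}\rd t=2.
\]
This proves $\E D^*(\cP)\lesssim\eps$.
\end{proof}

\subsection{The minimal number of coordinate changes}

By Markov's inequality, some realization satisfies both bounds of Theorem \ref{thm:upper} up to a
factor $3$. With $N$ of order $s\eps^{-2}$, we obtain $D^*(\cP)\le\eps$ and
$\ch(\cP)\lesssim s\eps^{-2}\log^2s$. We now show that this is sharp in high dimension.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ with the following property. If $0<\eps\le\eps_0$ and
$s\ge\eps^{-4}$, then every point set $\cP\subset[0,1)^s$, of any size and in any order, with
$D^*(\cP)\le\eps$ satisfies
\[
 \ch(\cP)\gtrsim s\eps^{-2}\log^2s.
\]
\end{theorem}

We bound the number of changes separately for each dyadic range of values. The bound for one range
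resembles the degree bound for extractors of Radhakrishnan and Ta-Shma \cite{RT}. As in Doerr's
lower bound for random points \cite{Do}, later sides of a test box are chosen in response to earlier
ones. Our points are arbitrary, so we randomize the box and use Harris' inequality to rule out
cancellation. The first step of the next lemma is the known convex order comparison for associated
variables \cite{DDR}.

\begin{lemma}\label{lem:cov}
Let $W_1,\dots,W_K$ be nondecreasing $\{0,1\}$-valued functions of independent Bernoulli variables,
with common mean $\rho\in[1/9,1/8]$, and let $Z$ be their sum. If $\lambda$ exceeds an absolute
constant, there is a nondecreasing $[0,1]$-valued function $h$ with
\[
 \E h(Z)=1/\lambda,\qquad\Cov(h(Z),Z)\gtrsim\lambda^{-1}\min\{K,\sqrt{K\log\lambda}\}.
\]
\end{lemma}

\begin{proof}
For $K=0$ take $h$ constant. Let $K\ge1$, let $\psi$ be convex, and put $Y=Z-W_1$. Then
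$\psi(Z)=\psi(Y)+W_1(\psi(Y+1)-\psi(Y))$, and the last factor is nondecreasing. By (F4), replacing
$W_1$ by an independent copy does not increase $\E\psi(Z)$. Repeating this gives
$\E\psi(Z)\ge\E\psi(Z')$, where $Z'$ is a sum of $K$ independent Bernoulli variables of mean $\rho$.

Put $q=1/\lambda$. Choose an integer $z_0$ and $h(z_0)\in[0,1]$ such that $\E h(Z)=q$, where $h=0$
below $z_0$ and $h=1$ above $z_0$. For any event $\mathcal G$ with $\PP(\mathcal G)\ge q$,
\[
 \E[h(Z)Z]=qz_0+\E(Z-z_0)_+\ge qz_0+\E(Z'-z_0)_+\ge q\,\E[Z'\mid\mathcal G].
\]

A centered sum $\zeta$ of $a\ge1$ independent Bernoulli variables of mean $\rho$ satisfies
$a\lesssim\E\zeta^2\le a$ and $\E\zeta^4\lesssim a^2$. By H\"older's inequality,
$\E\zeta_+=\E|\zeta|/2\gtrsim\sqrt a$. By the Paley--Zygmund inequality,
$\PP(\zeta\ge c_0\sqrt a)\ge c_0$ for an absolute $c_0\in(0,1)$.

Assume $\lambda\ge1/c_0$. Divide the summands of $Z'$ into
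$k=\min\{K,\lfloor\log\lambda/\log(1/c_0)\rfloor\}$ groups, each of size at least $K/(2k)$. Let
$\mathcal G$ be the event that every group has such an excess. Then
$\PP(\mathcal G)\ge c_0^k\ge q$, and $Z'\ge\rho K+c_0\sqrt{kK/2}$ on $\mathcal G$. Hence
$\Cov(h(Z),Z)\ge qc_0\sqrt{kK/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $t\in[0,1)$ put $\bs x(t)=\bs x_{\lfloor Nt\rfloor}$. A \emph{run} of coordinate $j$ is a
maximal interval on which $x_j(t)$ is constant. The total number of runs is $\ch(\cP)$.

Let $d=\lfloor s/4\rfloor$. Let $\lambda$ be a power of two with $\lambda_0\le\lambda\le s^{1/12}$,
where $\lambda_0\ge8$ is a large absolute constant. Put
\[
 q=1/\lambda,\qquad p=\lambda/d,\qquad B=[1-p,1-p/2).
\]
We show that the number $r$ of runs with value in $B$ satisfies
\begin{equation}\label{eq:runs}
 r\gtrsim s\eps^{-2}\log\lambda.
\end{equation}
The intervals $B$ are disjoint for different $\lambda$, and $s$ is large if $\eps_0$ is small. So
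summing \eqref{eq:runs} over $\lambda$ proves the theorem.

\paragraph{Step 1: typical times.}
For $J\subseteq[4d]$ and $p'\in\{p,p/2\}$, let $m_{J,p'}(t)=\#\{j\in J:x_j(t)\ge1-p'\}$. Consider
the random anchored box whose $j$-th side is $1-p'$ with probability $\theta$, independently for
$j\in J$, and whose other sides are $1$. Averaging the discrepancy bound over this box gives
\begin{equation}\label{eq:avg}
 \Bigl|\int_0^1(1-\theta)^{m_{J,p'}(t)}\rd t-(1-\theta p')^{|J|}\Bigr|\le\eps.
\end{equation}
Put $a=qp'|J|\le4$. For $1-\theta=e^{-iq}$ with $i\in\{1,2\}$, we have
$(1-\theta p')^{|J|}=e^{-ia}+O(q)$. It follows that
$\int_0^1(e^{-qm_{J,p'}(t)}-e^{-a})^2\rd t\lesssim\eps+q$. For small $\eps_0$ and large $\lambda_0$,
Chebyshev's inequality yields
\begin{equation}\label{eq:typ}
 \bigl|m_{J,p'}(t)-p'|J|\bigr|\le\lambda/8\qquad\text{outside a set of measure at most }1/50.
\end{equation}

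Let $T_0$ be the set where this inequality holds for $J=[4d]$ and $p'=p$, and let
$E_j=\{t:x_j(t)\ge1-p\}$. Then $\sum_{j\le4d}|E_j\cap T_0|\le5\lambda=5dp$. So at least $2d$ of
these coordinates satisfy $|E_j\cap T_0|\le3p$. Choose disjoint sets $J_1,J_2$, each consisting of
$d$ such coordinates.

Let $T\subseteq T_0$ be the set where the inequality in \eqref{eq:typ} also holds for $J_1$ and
$J_2$, with both values of $p'$. Then $|T|\ge9/10$. For $t\in T$, each of $J_1,J_2$ contains at
least $7\lambda/8-5\lambda/8=\lambda/4$ coordinates with $x_j(t)\in B$.

\paragraph{Step 2: good cells.}
Let $\eta\in(0,1)$ be an absolute constant to be chosen, and assume $\eps_0\le\sqrt\eta$. Put
\[
 M=\Bigl\lfloor\frac{\eta\log\lambda}{p\eps^2}\Bigr\rfloor\ge1,\qquad
 n=pM\le\frac{\eta\log\lambda}{\eps^2}.
\]
If $r>\lambda M/64$, then \eqref{eq:runs} holds. Suppose that $r\le\lambda M/64$.

Divide $[0,1)$ into $M$ equal half-open cells. Coordinate $j$ \emph{cuts} a cell if $x_j(t)\in B$
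for some but not all $t$ in the cell. Each cut accounts for an endpoint of one of the $r$ runs. So
at most $16r/\lambda\le M/4$ cells are cut by more than $\lambda/8$ coordinates. At most $M/5$ cells
$c$ have $|c\cap T|<1/(2M)$. We call the other cells \emph{good}; there are at least $M/2$ of them.

For each good cell $c$ we can choose $K_1(c)\subseteq J_1$ and $K_2(c)\subseteq J_2$, each
consisting of exactly $\lambda/8$ coordinates that lie in $B$ throughout $c$. Since
$|E_j\cap T|\le3p$, a coordinate is chosen for at most $6n$ good cells.

\paragraph{Step 3: a random box.}
Let $\omega_i$, $i\in J_1$, be independent Bernoulli variables of mean $q$. For a good cell $c$, put
$W_c=\max_{i\in K_1(c)}\omega_i$. Its mean is $\rho=1-(1-q)^{\lambda/8}\in[1/9,1/8]$. For
$j\in J_2$, let $Z_j$ be the sum of $W_c$ over the good cells with $j\in K_2(c)$, and let $n_j$ be
the number of these cells. Then $n_j\le6n$ and $\sum_jn_j\ge\lambda M/16$.
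Lemma \ref{lem:cov} provides nondecreasing functions $h_j=h_j(\bs\omega)\in[0,1]$ of mean $q$ with
\begin{equation}\label{eq:gain}
 \sum_{j\in J_2}\Cov(h_j,Z_j)\gtrsim
 q\sum_{j\in J_2}n_j\min\Bigl\{1,\sqrt{\frac{\log\lambda}{6n}}\Bigr\}\gtrsim\frac{M\eps}{\sqrt\eta}.
\end{equation}

Define a random set $S$ as follows. It contains $i\in J_1$ if $\omega_i=1$. It contains $j\in J_2$
if $u_j<h_j(\bs\omega)$, where the $u_j$ are further independent uniform variables in $[0,1)$. Let
$Q_S$ be the anchored box with sides $1-p$ for $j\in S$ and $1$ otherwise.

\paragraph{Step 4: the box contains many points.}
Fix $t$, and write $m_1=m_{J_1,p}(t)$ and $m_2=m_{J_2,p}(t)$. Let $\Omega_t$ be the event that
$\omega_i=0$ for all $i\in J_1$ with $t\in E_i$. Put $\delta_j(t)=q-\E[h_j\mid\Omega_t]$, which is
nonnegative by monotonicity. Given $\Omega_t$, the $\omega_i$ are still independent, and the
functions $1-h_j$ are nonnegative and nonincreasing. Repeated use of (F4) gives
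\begin{align*}
 \PP(\bs x(t)\in Q_S)&=(1-q)^{m_1}\,\E\Bigl[\prod_j(1-h_j)\Bigm|\Omega_t\Bigr]\\
 &\ge(1-q)^{m_1}\prod_j(1-q+\delta_j(t))\ge(1-q)^{m_1+m_2}\Bigl(1+\sum_j\delta_j(t)\Bigr),
\end{align*}
where $j$ ranges over the $m_2$ elements of $J_2$ with $t\in E_j$.

Suppose that $t$ lies in a good cell $c$ and $j\in K_2(c)$. Then $t\in E_j$, and $\Omega_t$ sets at
least the variables indexed by $K_1(c)$ to zero. Hence
\[
 \delta_j(t)\ge q-\E[h_j\mid W_c=0]=\frac{\Cov(h_j,W_c)}{1-\rho}\ge\Cov(h_j,W_c)\ge0.
\]
For $t\in T$ we have $(1-q)^{m_1+m_2}\ge(1-q)^{5\lambda}\ge4^{-5}$. We integrate over $t$, using
\eqref{eq:avg} with $J=J_1\cup J_2$ and $\theta=q$, and then \eqref{eq:gain}. As $pq=1/d$, this gives
\begin{align}
 \E\bigl|\{t:\bs x(t)\in Q_S\}\bigr|
 &\ge(1-1/d)^{2d}-\eps+\frac{4^{-5}}{2M}\sum_{j\in J_2}\Cov(h_j,Z_j)\notag\\
 &\ge e^{-2}-2\eps+c_1\eps/\sqrt\eta,\label{eq:emp}
\end{align}
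with an absolute $c_1>0$. Here we used $(1-1/d)^{2d}\ge e^{-2}-1/d$ and $1/d\le\eps$.

\paragraph{Step 5: the box has the usual volume.}
We have $\E[p|S|]=2$ and $\Var|S\cap J_1|\le dq$. Consider the indicators $\one[j\in S]$,
$j\in J_2$. Each $\omega_i$ enters at most $6n\cdot\lambda/8$ of them, and each $u_j$ enters one. So
each nonempty set of variables occurs in the ANOVA decompositions of at most $1+n\lambda$ of these
indicators. Orthogonality and the Cauchy--Schwarz inequality give
$\Var|S\cap J_2|\le(1+n\lambda)dq$. Since $pdq=1$,
\[
 \Var(p|S|)\lesssim p(1+n\lambda)\lesssim\frac{\lambda^3}{s\eps^2}\le s^{-3/4}\eps^{-2}\le\eps.
\]
By Taylor's formula, the expected volume of $Q_S$ satisfies
\[
 \E(1-p)^{|S|}\le\E e^{-p|S|}\le e^{-2}+\tfrac12\Var(p|S|)\le e^{-2}+C_1\eps,
\]
with an absolute $C_1$. Comparing with \eqref{eq:emp} and using $D^*(\cP)\le\eps$, we get
$c_1/\sqrt\eta\le C_1+3$. Neither $c_1$ nor $C_1$ depends on $\eta$, so this is false for small
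$\eta$. This contradiction proves \eqref{eq:runs}.
\end{proof}

\begin{remark}
The same lower bound holds if each point may be obtained by updating any earlier point. Such a
scheme defines a spanning tree. Listing the points in depth-first order at most doubles the number
of changes.
\end{remark}

\section{Applications of the reduced point sets}

\subsection{Matrix product algorithms}\label{sec:alg}

Let $\bs a_j\in\R^{1\times\tau}$ be the $j$-th row of $A$. A digit reduced point set is specified by
$O(N+s)$ numbers, and the following algorithm never forms $X$.

\begin{algo}[Matrix product for digit reduced point sets, $s\ge2^{12}$]\label{alg}\mbox{}

\noindent\textbf{Input:} the matrix $A$ and the data of Definition \ref{def:digit}.
\begin{enumerate}
\item For $i\in[30]$ and $r\in[n]$, use the maps of the $i$-th table to compute
\[
 \bs c_\beta=\sum_{j:\,h_r(j)=\beta}\bs a_j\quad(\beta\in[b^9]),\qquad
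 \bs g^{(i)}_{r,l}=b^{-i}\sum_{\beta=1}^{b^9}T_{r,l}(\beta)\,\bs c_\beta\quad(l\in[b^3]).
\]
\item For $r\in[n]$, compute $\bs g^{(0)}_r=b^{-30}\bs u_r^\top A$.
\end{enumerate}
\noindent\textbf{Return:} the rows $\bs x_k^\top A=\sum_{i=0}^{30}\bs g^{(i)}_{\pi_i(k)}$,
$0\le k<N$.
\end{algo}

The output is correct because $\bs g^{(i)}_{r,l}=b^{-i}(\bs d^{(i)}_{r,l})^\top A$. Each pair
$(i,r)$ takes at most $\tau(s+2b^{12})\le3\tau s$ operations. The second step takes at most
$2\tau ns$, and the output takes $30\tau N$. As $ns\le N+s$, the total is at most $122\,\tau(N+s)$.
This completes the proof of Theorem \ref{thm:linear}.

For a level reduced point set and any $\bs\phi$, we use the recursion
\[
 \bs\phi(\bs x_k)^\top A=\bs\phi(\bs x_{k-1})^\top A+
 \sum_{j:\,x_{k,j}\ne x_{k-1,j}}\bigl(\phi_j(x_{k,j})-\phi_j(x_{k-1,j})\bigr)\bs a_j.
\]
Given the list of changes, this takes $O(\tau\ch(\cP))$ operations and $\ch(\cP)$ evaluations of
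the $\phi_j$. Only one row of the product has to be stored at a time.

\subsection{Error analysis}

Put $F(\bs x)=f(\bs\phi(\bs x)^\top A)$, and let $V(F)$ be its variation in the sense of Hardy and
Krause. By the Koksma--Hlawka inequality, the error in \eqref{eq:qmc} is at most $V(F)D^*(\cP)$.
Theorems \ref{thm:linear} and \ref{thm:upper} and Markov's inequality therefore give the following.

\begin{corollary}
Let $s\ge2$ and $0<\eps<1$. There are two QMC rules with $O(s\eps^{-2})$ nodes, independent of $f$,
$A$ and $\bs\phi$, whose error is at most $\eps V(F)$ whenever $V(F)<\infty$. For the first rule and
$\bs\phi$ the identity, all arguments of $f$ can be computed with $O(\tau s\eps^{-2})$ operations.
For the second rule and any $\bs\phi$, they can be computed with $O(\tau s\eps^{-2}\log^2s)$
operations and $O(s\eps^{-2}\log^2s)$ evaluations of the $\phi_j$.
\end{corollary}

\begin{remark}
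Plain Monte Carlo with $\eps^{-2}$ samples also spends order $\tau s\eps^{-2}$ operations on the
product. Our first rule evaluates $f$ about $s$ times as often. If one evaluation costs $O(\tau)$,
the total costs have the same order, and our rule carries a worst-case guarantee. Moreover, the
random rules of Theorems \ref{thm:linear} and \ref{thm:upper} are unbiased for every integrable $F$,
since each node is uniform.
\end{remark}

\section{Conclusion}

The discrepancy bound \eqref{eq:hnww} is compatible with a product $XA$ in linear time, with no
assumption on weights. Repetition of coordinates alone attains the same bound at an additional
factor $\log^2s$ in the cost, and it allows any componentwise transformation. For small $\eps$ and
$s\ge\eps^{-4}$, the resulting number of coordinate changes is optimal.

Several questions remain. We have not optimized the constants, which are large in
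Lemma \ref{lem:table}, and we have not tested the algorithms numerically. We do not know whether the
logarithmic factors in the cost in Theorem \ref{thm:proj} can be removed, or whether
Theorem \ref{thm:lower} extends to $s\ge\eps^{-\alpha}$ for every $\alpha>0$.

\end{document}
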